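# Global shadow estimation from two second moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for classical shadows normally use second moments of the measurement ensemble to bound the bias and third moments to bound the variance. It has been proposed that ensembles tailored to stabilizer fidelities need less randomness than universal ones. We show that, on all-to-all architectures, a far weaker test already implies universality. Take any single-copy measurement whose linear estimator has small bias for product stabilizer states. After a random relabeling of the qubits and one layer of random single-qubit gates, it estimates the fidelity of every input with every pure state. It does so at the sample complexity of global Clifford shadows, down to an accuracy floor that we quantify. No entangling gate is added, and only two second moments of the ensemble need to be checked. The third moment may be exponentially large, and a saturated estimator removes its effect. As applications, we obtain dimension-independent sample complexity for shallow phase shadows, and we make every state 2-design worst-case optimal with one layer of single-qubit gates.

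## I. Introduction

Classical shadows let an experimenter measure an unknown state first and select the quantities of interest afterwards [1]. A central use is global estimation, where these quantities are fidelities with entangled targets. Random Clifford measurements estimate $L$ fidelities to accuracy $\epsilon$ from $O(\epsilon^{-2}\log L)$ copies, whatever the number $n$ of qubits. The proof rests on the 3-design property.

Many cheaper ensembles have been proposed. For locally scrambled ensembles, second moments give the variance averaged over inputs [2,3]. Worst-case guarantees have required separate third-moment analyses, as for glued circuits [4], two-layer Clifford circuits [5] and locally twirled sparse phase circuits [6]. The obstacle is real. Every state 2-design is optimal on average over targets, but some are exponentially bad in the worst case [7].

Zhang, You, Qin, Li, Eisert and Zhou [8] recently restricted the task to stabilizer fidelities. For their shallow phase shadows they proved an inverse-polynomial bias, but only a sub-exponential variance. They asked how such guarantees extend to targets with magic, and how far task-specific guarantees lie from design conditions. Behind both questions is a general one: *what must be verified about a measurement before it can be trusted for all global fidelities?*

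We show that two numbers suffice: the biases for the single target $|0^n\rangle$ on the inputs $|0^n\rangle$ and $|1^n\rangle$. The closest earlier result is due to Heinrich, Haferkamp, Roth and Helsen [9]. They showed that the collision probability of a local random circuit controls all of its second moments. Their proof requires a non-negative expansion in local permutation operators, and it does not reach the variance. We need no such expansion, and we obtain the worst-case sample complexity.

## II. Overview of main results

The *linear estimator* of the fidelity with $\psi$ is $2^n|\langle b|U|\psi\rangle|^2-1$, where $U$ is the sampled circuit and $b$ is the outcome. Throughout, $C,c>0$ are absolute constants that may change from line to line.

**Theorem 1 (Universality from stabilizer fidelities, informal).** *Take any measurement whose linear estimator has bias at most $\delta_0$ for product stabilizer targets. Precede it by a random relabeling of the qubits and one layer of Haar-random single-qubit gates. Then, for every input state and every*
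$$\epsilon\ge C\,(n\delta_0+1/n),$$
*the fidelities with any $L$ pure states can be estimated to accuracy $\epsilon$ from $O(\epsilon^{-2}\log L)$ copies.*

The formal statement is in Appendix B. Nothing is assumed about the entangling part of the measurement, which may be one fixed circuit. Relabeling is free on an all-to-all architecture. Among protocols with such a bias guarantee, tailoring to stabilizer states therefore saves no entangling gates, no entangling depth and no auxiliary qubits.

The theorem combines two independent results. Section III shows that two second moments control the bias for all targets (Theorem 2). Section IV shows that the bias controls the sample complexity (Theorem 3), also with single-qubit Clifford gates, and treats general observables. Section V gives applications and limitations. All proofs are in the appendices.

## III. Ensembles and second moments

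### A. Scrambled ensembles

Let $D=2^n$. We describe a measurement by a random vector $v$ with
$$\|v\|^2=D,\qquad \mathbb E\,|v\rangle\langle v|=I .$$
For a circuit ensemble, $v=\sqrt D\,U^\dagger|b\rangle$ with $b$ uniform. Every rank-one POVM has this form. We give $v$ an independent uniform global phase, which affects no statistics.

Write $f_X=\langle v|X|v\rangle$, and use $\psi$ for both a unit vector and its projector. On input $\rho$, the observed $v$ has density $f_\rho$ with respect to the reference law. The symbol $\mathbb E$ always refers to the reference law.

The linear estimator is $f_\psi-1$. Its bias on input $\rho$ is $B(\rho,\psi)$, where
$$B(X,Y)=\mathbb E f_Xf_Y-\operatorname{tr}X\operatorname{tr}Y-\operatorname{tr}XY .$$
We set
$$\delta(\psi)=\max_\rho|B(\rho,\psi)|,\qquad \delta=\max_\psi\delta(\psi).$$
An exact state 2-design has $\delta=2/(D+1)$.

We call the ensemble *scrambled* if the law of $v$ is invariant under all single-qubit unitaries. It is *Clifford-scrambled* if the law is invariant under single-qubit Cliffords, and *exchangeable* if it is invariant under qubit permutations. Imposing these symmetries by randomization does not increase $\delta$.

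### B. One target controls all biases

Define
$$Z_+=\mathbb E\,f_{0^n}^2,\qquad Z_-=\mathbb E\,f_{0^n}f_{1^n}.$$
Here $Z_+$ is the normalized collision probability, and $Z_-$ is the collision probability between two opposite product states. Their ideal values are $2$ and $1$.

**Theorem 2 (Two moments control the bias).** *Suppose that a Clifford-scrambled, exchangeable ensemble satisfies $Z_+\le2+\delta_0$ and $Z_-\le1+\delta_0$, with $\delta_0\ge0$. Then*
$$\delta\le C\,n\,\delta_0+Ce^{-cn}.$$

The proof is in Appendix C. It uses the weight and shadow enumerators of quantum coding theory [10], which expand one polynomial in three bases with non-negative coefficients. The hypotheses bound the low-order coefficients in each basis. This controls the polynomial on three mutually tangent disks of the Riemann sphere. A maximum principle in the gaps between the disks then controls the remaining coefficients.

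## IV. The saturated estimator

### A. Bias controls the sample complexity

For a parameter $K\ge1$, define the *saturated estimator*
$$\hat o_\psi=\frac{f_\psi}{1+f_\psi/K}-1 .$$
It costs no more to compute than the linear one. Truncating a heavy-tailed estimator is a standard device, but it can destroy the signal. The next theorem shows that single-qubit randomness prevents this. The *$X$-rank* of a stabilizer state is the rank of the $X$ block of its generator matrix.

**Theorem 3 (Bias controls the variance).** *Assume $\delta\le1$. For every input state,*
$$|\mathrm{Bias}(\hat o_\psi)|\le C\,(\delta+\nu+1/K),\qquad \mathrm{Var}(\hat o_\psi)\le C\,[1+K(\delta+\nu)],$$
*in each of the following cases.*

1. *The ensemble is scrambled, $\psi$ is arbitrary, and $\nu=1/n$.*
2. *The ensemble is Clifford-scrambled, $\psi$ is arbitrary, and $\nu=\ln\ln n/\ln n$.*
3. *The ensemble is invariant under Pauli operators and single-qubit $S$ gates, $\psi$ is a stabilizer state of $X$-rank $\zeta$, and $\nu=1/\zeta$. Here $\delta$ may be replaced by $\delta(\psi)$, both in the assumption and in the bounds.*

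*In case 2 one also has $|\mathrm{Bias}(\hat o_\psi)|\le C(\delta+1/n+K^{-\theta})$ and $\mathrm{Var}(\hat o_\psi)\le CK$, for an absolute constant $\theta>0$.*

For $\epsilon\ge C(\delta+\nu)$, the choice $K=\Theta(1/\epsilon)$ gives bias at most $\epsilon/2$ and constant variance. The median of means [1] then needs $O(\epsilon^{-2}\log L)$ copies.

Every stabilizer state is equivalent to a graph state under single-qubit Cliffords [11]. Case 3 therefore gives $\nu=1/n$ for all stabilizer targets of a Clifford-scrambled ensemble. If the whole circuit is Clifford, the post-processing is then efficient.

The proof is in Appendix D. A variance problem can only come from rare outcomes on which $f_\psi$ is very large. By local invariance, such outcomes also make $f_Y$ large for a highly mixed $Y$ built from local perturbations of $\psi$. But second moments force $f_Y$ to be nearly constant. The argument is inspired by fourth-moment theorems in probability [12] and by Stein's method for Laplace eigenfunctions [13].

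### B. General observables

For $O=\sum_jo_j\psi_j$ with orthonormal $\psi_j$, set $\hat o=\sum_jo_j\hat o_{\psi_j}$.

**Proposition 4 (Frobenius-norm variance).** *Let the ensemble be scrambled, with $\delta+1/n\le1$. Take $K=(\delta+1/n)^{-1/10}$. For every Hermitian $O$ and every input state,*
$$|\mathrm{Bias}(\hat o)|\le\frac CK\|O\|_1,\qquad \mathrm{Var}(\hat o)\le3\|O\|_2^2+\frac CK\|O\|_1^2 .$$

This is the form of guarantee previously derived from relative-error 3-designs [4]. The proof, in Appendix E, shows that the amplitudes $\langle v|\psi\rangle$ are approximately Gaussian. In particular, second moments alone force $f_\psi$ to converge weakly to the Porter–Thomas law as $n\to\infty$ and $\delta\to0$. Refs. [14] approach this law through moments of growing order.

## V. Applications and limitations

### A. Shallow phase shadows

The ensemble of Ref. [8] applies each $CZ$ gate with probability $p=\gamma\ln n/n$, then random $S$ gates, then $H^{\otimes n}$. It is run on both $\rho$ and $H^{\otimes n}\rho H^{\otimes n}$. For each stabilizer target, one of these two tracks has $X$-rank $\zeta\ge n/2$.

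For that track and $\gamma>3$, Ref. [8] proves that $f_\psi-1$ estimates the off-diagonal part of the fidelity with bias at most $(4n^2+2n)n^{-0.4\gamma}+\mathrm{negl}(n)$. The diagonal part is at most $2^{-\zeta}$. The ensemble has the invariance required in case 3 of Theorem 3, which gives the first claim below. The second is proved in Appendix F.

**Corollary 5.** *Fix $\gamma>3$.*

1. *The unmodified circuits of Ref. [8] estimate any $L$ stabilizer fidelities from $O(\epsilon^{-2}\log L)$ copies, for all $\epsilon\ge C(n^{2-0.4\gamma}+1/n)$.*
2. *Preceded by Haar-random single-qubit gates, one track estimates any $L$ pure-state fidelities from $O(\epsilon^{-2}\log L)$ copies, for all $\epsilon\ge n^{2-2\gamma/3+o(1)}+C/n$.*

The first claim replaces a sub-exponential sample bound by a dimension-independent one. The second needs one binomial sum. By comparison, Ref. [6] treats the locally twirled ensemble through a ten-block third-moment analysis, and its second-moment bound already needs $\gamma>4$.

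### B. Arbitrary 2-designs

By case 1, any state 2-design preceded by random single-qubit gates achieves the $O(\epsilon^{-2}\log L)$ bound for all inputs and targets, whenever $\epsilon\ge C/n$. This includes complete sets of mutually unbiased bases, and it complements the average-case result of Ref. [7].

Theorem 3 does not require exchangeability. Combined with Ref. [9], it applies to local random circuits on any architecture as soon as their collision probability approaches the Haar value.

### C. Necessity of the ingredients

*The single-qubit layer is needed.* Measure in a random member of a complete set of mutually unbiased bases. Two vectors of one basis give identical statistics in the other $D$ bases, so distinguishing them takes $\Omega(D)$ copies.

*Saturation is needed.* With probability $\delta_0(3/4)^n$, measure in a Haar-random product basis, and otherwise in a Haar-random basis. The bias is $O(\delta_0+1/D)$. However, $\mathbb Ef_{0^n}^3\ge\delta_0(3/2)^n$, so the linear estimator has exponential variance.

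*The second number is needed.* For even $n$, choose a uniformly random stabilizer basis whose stabilizers all have even weight. By Witt's theorem, each nontrivial even-weight Pauli is measured with the same probability $2/(D+2)$. Hence $Z_+=2D/(D+2)<2$. Yet $|0^n\rangle$ and $|1^n\rangle$ give identical statistics.

## VI. Discussion

For measurements that begin with random single-qubit gates, global shadow estimation requires no third-moment condition. With relabeling, it requires only two scalar inequalities. This answers the two questions of Ref. [8] for protocols certified by the bias of the linear estimator: a guarantee for stabilizer targets extends to arbitrary magic, and it can hold while the ensemble is exponentially far from a 3-design.

Our guarantees have an accuracy floor, and we do not know whether the factor $n$ in Theorem 2 or the term $1/n$ in Theorem 3 is necessary. They assume noiseless measurements. They bound the number of copies, and evaluating $f_\psi$ can be computationally hard for general targets. It would be interesting to treat ensembles for which $Z_+$ is bounded but not close to $2$.

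## Appendix A: Notations and preliminaries

We assume that $n$ exceeds an absolute constant, since smaller $n$ are absorbed into $C$. Schatten norms are written $\|\cdot\|_p$. For a bipartite vector $\Xi$, $\|\Xi\|_1$ is the sum of its Schmidt coefficients.

Splitting into Hermitian and anti-Hermitian parts gives $|B(X,Y)|\le4\delta\|X\|_1\|Y\|_1$ for all operators. Since $\mathbb Ef_Y=\operatorname{tr}Y$ and $\bar f_Y=f_{Y^\dagger}$,
$$\mathbb E|f_Y-\operatorname{tr}Y|^2=\|Y\|_2^2+B(Y,Y^\dagger)\le\|Y\|_2^2+4\delta\|Y\|_1^2. \tag{A1}$$
For a Schmidt decomposition $\Xi=\sum_js_j\,\alpha_j\otimes\beta_j$, we have
$$|\langle v\otimes v|\Xi\rangle|^2=\sum_{j,k}s_js_k\,f_{|\alpha_j\rangle\langle\alpha_k|}\,f_{|\beta_j\rangle\langle\beta_k|}.$$
Its mean equals $\langle\Xi|I+\mathrm{SWAP}|\Xi\rangle$ up to the terms involving $B$. Hence
$$\mathbb E|\langle v\otimes v|\Xi\rangle|^2\le2\|\Xi\|_2^2+4\delta\|\Xi\|_1^2. \tag{A2}$$
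Also, $\mathbb Ef_\psi^2\le3$ whenever $\delta(\psi)\le1$.

Let $b_k=\binom nk/D$, and let $H_2$ be the binary entropy. We use the standard bound
$$\inf_{r>0}\Big(\frac{1+r}2\Big)^nr^{-k}=2^{nH_2(k/n)-n}\le C\sqrt n\,b_k. \tag{A3}$$
The infimum is reached at $r=k/(n-k)$, understood as a limit for $k=0$ and $k=n$.

## Appendix B: Proof of Theorem 1

**Theorem 1 (formal).** *Suppose that an ensemble satisfies $\mathbb E_s\,\delta(s)\le\delta_0$, where $s$ is a uniformly random product of single-qubit stabilizer states. Precede it by a uniform qubit permutation and independent Haar-random single-qubit gates. Let $C(n\delta_0+1/n)\le\epsilon<1$. For every $\rho$ and all pure states $\psi_1,\dots,\psi_L$, the median of means of the saturated estimators, with $K=\Theta(1/\epsilon)$, returns all $\operatorname{tr}(\rho\psi_j)$ within $\epsilon$ with probability at least $1-\beta$. It uses $O(\epsilon^{-2}\log(2L/\beta))$ copies.*

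*Proof.* Let $s^\perp$ be $s$ with every factor replaced by the orthogonal state. The single-qubit Clifford group is a 2-design. The symmetrized ensemble therefore has
$$Z_+-2=\mathbb E_sB(s,s),\qquad Z_--1=\mathbb E_sB(s^\perp,s),$$
where $B$ refers to the original ensemble. Both quantities are at most $\delta_0$.

Theorem 2 gives $\delta\le C(n\delta_0+e^{-cn})$ for the symmetrized ensemble. Case 1 of Theorem 3 then gives bias at most $\epsilon/2$ and constant variance. The median-of-means bound and a union bound finish the proof. ∎

## Appendix C: Proof of Theorem 2

### 1. Three expansions of one polynomial

Let $M=\mathbb E(|v\rangle\langle v|)^{\otimes2}$. By the symmetries of the ensemble, it has the two expansions
$$M=\sum_Pw_{|P|}\,P\otimes P=\sum_{S\subseteq[n]}\lambda_{|S|}\,\Pi_+^{S}\otimes\Pi_-^{[n]\setminus S}.$$
Here $P$ runs over Pauli strings, $|P|$ is the weight, and $\Pi_\pm$ are the triplet and singlet projectors on the two copies of a qubit. We have $w_k\ge0$, $\lambda_k\ge0$ and $w_0=1$. Since $M$ is supported on the symmetric subspace, $\lambda_k=0$ when $n-k$ is odd.

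Put $a_k=\binom nkw_k$, $u_k=b_k\lambda_k$ and $W(z)=\sum_ka_kz^k$. For two product states whose Bloch vectors have inner product $z$ at every site, $\mathbb Eff'=W(z)$. In particular, $W(\pm1)=Z_\pm$.

Introduce three pairs of linear functions,
$$(\ell_1,\ell_1')=(1,z),\qquad(\ell_2,\ell_2')=\Big(\frac{1+z}2,\frac{3-z}2\Big),\qquad(\ell_3,\ell_3')=\Big(\frac{1-z}2,\frac{3+z}2\Big).$$
The monomials $\ell_j^{\,n-k}\ell_j'^{\,k}$, $0\le k\le n$, form a basis of the polynomials of degree at most $n$. We call it frame $j$.

On the product states above, $\Pi_-$ and $\Pi_+$ have expectations $\ell_3/2$ and $\ell_3'/2$. So $W$ has coefficients $u_k$ in frame 3. The substitution $(\ell_1,\ell_1')\to(\ell_2,\ell_2')$ sends $(\ell_3,\ell_3')$ to $(-\ell_3,\ell_3')$. By the parity of the $u_k$, it leaves $W$ unchanged. So $W$ has coefficients $a_k$ in both frames 1 and 2.

The ideal polynomial $1+\ell_2^n$ has coefficients $\mathbf 1_{k=0}+b_k$ in frames 1 and 2, and $b_k(1+(-1)^{n-k})$ in frame 3. Let $R=W-1-\ell_2^n$, with coefficients $r_k^{(j)}$ in frame $j$. Define
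$$\Lambda_0=\max_j\sum_{k\le0.49n}|r_k^{(j)}|,\qquad\Lambda=\max_j\sum_{k=0}^n|r_k^{(j)}|.$$

### 2. The low-order coefficients

**Lemma 6.** $\Lambda_0\le C(\delta_0+e^{-cn})$.

*Proof.* On subsets $T\subseteq[n]$, define
$$\pi(T)=(1/3)^{|T|}(2/3)^{n-|T|},\qquad\pi_\pm(T)=\pi(T)\sum_{S\subseteq T}(\pm3)^{|S|}w_{|S|}.$$
The total masses of $\pi_\pm$ are $Z_\pm$, and $|\pi_--\pi|\le\pi_+-\pi$. Moreover, $\pi_+(T)$ is $(2/3)^n$ times the mean purity of the marginal of $v/\sqrt D$ on $T$. Hence $\pi_+(T)=\pi_+(T^c)$.

Both measures are mixtures with non-negative weights.

- The measure $\pi_+-\pi$ is a mixture over $k\ge1$, with weights $a_k$, of probability laws under which $|T|\sim k+\mathrm{Bin}(n-k,1/3)$. This follows directly from the definition.
- The measure $\pi_-$ is a mixture over $k\ge0$, with weights $u_k$, of probability laws under which $|T|\sim\mathrm{Bin}(n-k,2/3)$. Indeed, evaluating $\operatorname{tr}[M\,\Pi_-^T\otimes(I/4)^{T^c}]$ in both expansions of $M$ gives
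$$\pi_-(T)=\sum_{S\cap T=\emptyset}\frac{\lambda_{|S|}}D\,(2/3)^{|T|}(1/3)^{n-|S|-|T|}.$$

Let $\mathcal A=\{|T|\le0.335n\}$ and $\mathcal A'=\{|T|\ge0.665n\}$. Then $\pi(\mathcal A)\ge1-\vartheta$ with $\vartheta=e^{-cn}$, and $\pi_+(\mathcal A')=\pi_+(\mathcal A)\ge1-\vartheta$. Therefore
$$(\pi_+-\pi)(\mathcal A'^c)\le Z_+-2(1-\vartheta)\le\delta_0+2\vartheta. \tag{C1}$$
For $k\le0.49n$, the first mixture component has $\mathbb E|T|\le0.66n$. It thus gives $\mathcal A'^c$ probability at least $1/2$, and so $\sum_{1\le k\le0.49n}a_k\le2\delta_0+4\vartheta$.

Next, $\mathcal A\subseteq\mathcal A'^c$, so (C1) gives $\pi_-(\mathcal A)\ge1-\delta_0-3\vartheta$. Hence $\pi_-(\mathcal A^c)\le2\delta_0+3\vartheta$. For $k\le0.49n$, the second mixture component has $\mathbb E|T|\ge0.34n$. It gives $\mathcal A^c$ probability at least $1/2$, and so $\sum_{k\le0.49n}u_k\le4\delta_0+6\vartheta$.

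Finally, $a_0=1$ and $\sum_{k\le0.49n}b_k\le e^{-cn}$. ∎

### 3. Interpolation between three disks

Set $q(z)=\frac12\sqrt{3+|z|^2}$. For each $j$ we have $3|\ell_j|^2+|\ell_j'|^2=4q^2$. The sets $\Delta_j=\{|\ell_j'|\le|\ell_j|\}$ are
$$\Delta_1=\{|z|\le1\},\qquad\Delta_2=\{\operatorname{Re}z\ge1\},\qquad\Delta_3=\{\operatorname{Re}z\le-1\}.$$
They are mutually tangent disks on the Riemann sphere.

The AM–GM inequality gives $|\ell_j|^{3/4}|\ell_j'|^{1/4}\le q$. Consequently,
$$|\ell_j|^{n-k}|\ell_j'|^k\le q^n\quad\text{if }k\ge\tfrac n4,\ z\in\Delta_j,\quad\text{or if }k\le\tfrac n4,\ z\notin\operatorname{int}\Delta_j. \tag{C2}$$

**Lemma 7.** *Let $Q$ be a polynomial of degree at most $n$ with $|Q|\le q^n$ on $\Delta_1\cup\Delta_2\cup\Delta_3$. Then, for all $z$,*
$$|Q(z)|\le q(z)^n\exp\Big(\frac n{16}\min\Big\{1,\frac9{3+|z|^2}\Big\}\Big).$$

*Proof.* Write $z=\xi+iy$. The complement of the disks is $\Omega=\{|z|>1,\ |\xi|<1\}$. Use the conformal coordinates
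$$(s_1,s_2,s_3)=\frac{(3-|z|^2,\ 2\sqrt3\,\xi,\ 2\sqrt3\,y)}{3+|z|^2}$$
on the unit sphere, and let $\nabla^2$ be the spherical Laplacian. Then $\nabla^2\ln q=1/2$. Define
$$F=\frac{1+\operatorname{Re}(s_1+is_2)^3}{s_3^2},\qquad G=\frac{3-2F}{16}=\frac{9\,(|z|^2-1)(1-\xi^2)}{16\,y^2\,(3+|z|^2)} .$$
Since $\operatorname{Re}(s_1+is_2)^3\ge-(s_1^2+s_2^2)$, we have $F\ge1$ and $G\le1/16$. On $\Omega$ we have $0<|z|^2-1\le y^2$, so $0\le G\le9/[16(3+|z|^2)]$.

For a function $\varphi$ homogeneous of degree $d$ on $\mathbb R^3$, the spherical Laplacian is the Euclidean one minus $d(d+1)\varphi$. The two summands of $F$ have degrees $-2$ and $1$. This gives
$$\nabla^2F=F\,(6/s_3^2-2)\ge4,\qquad\text{so}\qquad\nabla^2G\le-1/2 .$$
Thus $\frac1n\ln|Q|-\ln q-G$ is subharmonic on $\Omega$. The function $|Q|/q^n$ is continuous on the whole sphere and at most $1$ on $\partial\Omega$, and $G\ge0$ on $\Omega$. The maximum principle gives $|Q|\le q^ne^{nG}$ on $\Omega$. ∎

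### 4. The remaining coefficients

Let $L_j$ be the part of $R$ with $k\le n/4$ in frame $j$, and put $Q=R-L_1-L_2-L_3$. On $\Delta_j$, (C2) bounds $|R-L_j|$ by $\Lambda q^n$, and it bounds each of the other two $|L_{j'}|$ by $\Lambda_0q^n$. So $|Q|\le3\Lambda q^n$ on the three disks, and Lemma 7 applies.

The coefficients $Q_k^{(j)}$ of $Q$ in frame $j$ are the Taylor coefficients of $Q/\ell_j^n$ in the variable $t=\ell_j'/\ell_j$. Also $q^2/|\ell_j|^2=(3+|t|^2)/4$. Since $\sqrt{3/2}\,e^{1/16}<1.304$, Cauchy's estimate on $|t|=\sqrt3$ gives
$$|Q_k^{(j)}|\le3\Lambda\,(1.304)^n\,3^{-k/2}. \tag{C3}$$
As $3^{0.245}>1.308$, the sum of these bounds over $k>0.49n$ is at most $C\Lambda e^{-cn}$.

On $|t|=1$ we have $|\ell_j|=q$. So (C2) gives $|L_{j'}/\ell_j^n|\le\Lambda_0$ there, for $j'\ne j$. By Parseval's identity, the frame-$j$ coefficients of $L_{j'}$ have absolute sum at most $\sqrt{n+1}\,\Lambda_0$. The polynomial $L_j$ itself has no frame-$j$ coefficient above $n/4$. Altogether,
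$$\Lambda\le\Lambda_0+2\sqrt{n+1}\,\Lambda_0+C\Lambda e^{-cn},\qquad\text{and hence}\qquad\Lambda\le C\sqrt n\,\Lambda_0. \tag{C4}$$

We also need the pointwise bound
$$|r_k^{(1)}|\le C\sqrt n\,\Lambda\,b_k\qquad(k\ge n/2). \tag{C5}$$
We bound the contributions of $L_2$, $L_3$ and $Q$ separately.

*The terms $L_2$ and $L_3$.* Let $|z|=r\ge1$ and $j\in\{2,3\}$. Each monomial of $L_j$ is at most $\max(q,|\ell_j|)^n\le((1+r)/2)^n$. Cauchy's estimate and (A3) give the required bound.

*The term $Q$ for $n/2\le k\le2n/3$.* Here $(1.304)^n3^{-k/2}\le2^{nH_2(k/n)-n}$. By concavity of $H_2$, it is enough to check the endpoints, where the $n$-th roots satisfy $0.991<1$ and $0.905<0.944$. Now use (C3) and (A3).

*The term $Q$ for $k\ge2n/3$.* Take $r=k/(n-k)\ge2$. Using $(1+r)^2\le\frac43(3+r^2)$, we get
$$\ln\frac{(1+r)^2}{3+r^2}\ge\frac{2(r-1)}{(1+r)^2}\ge\frac9{8(3+r^2)} .$$
Lemma 7 thus gives $|Q|\le3\Lambda((1+r)/2)^n$ on $|z|=r$. Cauchy's estimate and (A3) complete the proof of (C5).

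### 5. Bounding the bias

For pure states $\phi$ and $\psi$, the Pauli expansion of $M$ gives
$$B(\phi,\psi)=\sum_k\frac{r_k^{(1)}}{b_k}\,p_k,\qquad p_k=\frac1D\sum_{|P|=k}\langle P\rangle_\phi\langle P\rangle_\psi .$$
By Cauchy–Schwarz, $\sum_k|p_k|\le1$. For $0\le r\le1$, with $\psi_T$ the marginal on $T$,
$$\sum_Pr^{|P|}\langle P\rangle_\psi^2=\sum_T(2r)^{|T|}(1-r)^{n-|T|}\operatorname{tr}\psi_T^2\le(1+r)^n .$$
Together with (A3) and Cauchy–Schwarz, this gives $|p_k|\le C\sqrt n\,b_k$ for $k\le n/2$.

The terms with $k\le n/2$ therefore contribute at most $C\sqrt n\,\Lambda$. By (C5), so do the others. Now (C4) and Lemma 6 give $\delta\le Cn(\delta_0+e^{-cn})$, which proves Theorem 2 after adjusting $c$. ∎

## Appendix D: Proof of Theorem 3

### 1. Reduction to a saturated third moment

Define
$$h(x)=\frac{Kx^2}{x+K},\qquad H(x)=xh(x),\qquad T(\psi)=\mathbb E\,H(f_\psi).$$
The saturation changes $x$ by $h(x)/K$, and the square of the saturated value is at most $h(x)$. Since $h$ is increasing, $y\,h(x)\le H(x)+H(y)$. For a pure input $\phi$, this gives
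$$|\mathrm{Bias}(\hat o_\psi)|\le\delta(\psi)+\frac{T(\psi)+T(\phi)}K,\qquad\mathbb E\,f_\phi\,(\hat o_\psi+1)^2\le T(\psi)+T(\phi). \tag{D1}$$
Both bounds extend to mixed inputs by linearity. It thus suffices to prove $T\le C[1+K(\delta+\nu)]$.

In each case we find a random variable $V\ge0$ such that
$$T(\psi)\le C\,\mathbb E\big[h(f_\psi)(1+V)\big],\qquad\mathbb EV^2\le C(\delta+\nu). \tag{D2}$$
We have $\mathbb Eh(f_\psi)\le\mathbb Ef_\psi^2\le3$ and $h^2\le KH$. So (D2) and Cauchy–Schwarz imply $T\le C+C\sqrt{K(\delta+\nu)T}$. Since $T$ is finite, this is the required bound.

### 2. Continuous scrambling

Let $P_1,\dots,P_{3n}$ be the single-qubit Pauli operators $\sigma_i^x,\sigma_i^y,\sigma_i^z$. The next lemma must handle cat-like states, for which some sums of the $P_\alpha$ fluctuate macroscopically. We project these directions out and show that enough remain.

**Lemma 8.** *Given unit vectors $\phi_1,\dots,\phi_m$, there is a real orthogonal projector $\Pi$ on $\mathbb R^{3n}$ such that the operators $A_\alpha=\sum_\beta(1-\Pi)_{\alpha\beta}P_\beta$ have the following properties.*

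- *For each $k$, the Gram matrix of $(A_\alpha\phi_k)_\alpha$ has norm at most $1200m$ and trace at most $3n$.*
- *$\sum_\alpha A_\alpha^2\succeq(n/25)\,I$.*

*Proof.* Let $\Gamma_{\alpha\beta}=\sum_k\langle\phi_k|P_\alpha P_\beta|\phi_k\rangle$. This matrix is positive semidefinite, has trace $3nm$, and satisfies $\Gamma\preceq2\operatorname{Re}\Gamma$. Let $\Pi$ project onto the eigenvectors of $\operatorname{Re}\Gamma$ with eigenvalue above $600m$. The first property follows, and $\operatorname{tr}\Pi\le n/200$.

At least $n/2$ sites $i$ are *good*, meaning that the diagonal entries of $\Pi$ at $\sigma_i^x$ and $\sigma_i^y$ sum to at most $1/100$. Fix a good site. Write $\sigma_i^x-A_{(i,x)}$ as its part on site $i$ plus a remainder $\bar X$, and define $\bar Y$ likewise from $\sigma^y_i$.

The squared entries of a row of $\Pi$ sum to its diagonal entry. So the on-site parts have norm at most $0.1$. Writing $\bar X=\sum_{l\ne i}\mathbf b_l\cdot\boldsymbol\sigma_l$ and $\bar Y=\sum_{l\ne i}\mathbf b_l'\cdot\boldsymbol\sigma_l$, we also get
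$$\|[\bar X,\bar Y]\|\le2\sum_l|\mathbf b_l||\mathbf b_l'|\le1/100 .$$

We now transfer an anticommutation relation, as in self-testing [15]. Both $\bar X$ and $\bar Y$ commute with $\sigma_i^z$. Hence, for every unit vector $\chi$,
$$|\operatorname{Im}\langle\bar X\chi|\sigma_i^z\bar Y\chi\rangle|\le1/200,\qquad\text{whereas}\qquad\langle\sigma_i^x\chi|\sigma_i^z\sigma_i^y\chi\rangle=-i .$$
Suppose that $\|A_{(i,x)}\chi\|$ and $\|A_{(i,y)}\chi\|$ are both at most $0.3$. Then $\|(\sigma_i^x-\bar X)\chi\|$ and $\|(\sigma_i^y-\bar Y)\chi\|$ are at most $0.4$. The two inner products would differ by at most $0.4+0.4+0.16=0.96$, a contradiction. Summing over good sites gives $\sum_\alpha\|A_\alpha\chi\|^2\ge0.09\,n/2\ge n/25$. ∎

For a unit vector $\psi$, set $\chi_\alpha=A_\alpha(\sum_\beta A_\beta^2)^{-1}\psi$. Then
$$\sum_\alpha A_\alpha\chi_\alpha=\psi,\qquad\sum_\alpha\|\chi_\alpha\|^2\le25/n .$$
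Define
$$Y_k=\sum_\alpha|\chi_\alpha\rangle\langle A_\alpha\phi_k|,\qquad\Xi_k=\sum_\alpha\chi_\alpha\otimes A_\alpha\phi_k,\qquad\tau_k=f_{Y_k},\qquad\omega_k=\langle v\otimes v|\Xi_k\rangle .$$
We have $\operatorname{tr}Y_k=\langle\phi_k|\psi\rangle$. By Lemma 8, both $Y_k$ and $\Xi_k$ have 1-norm at most $9$ and squared 2-norm at most $Cm/n$. So (A1) and (A2) give
$$\mathbb E|\tau_k-\langle\phi_k|\psi\rangle|^2+\mathbb E|\omega_k|^2\le C(\delta+m/n). \tag{D3}$$

Write $a_\chi=\langle v|\chi\rangle$, and let $F$ be a $C^1$ function of $(a_{\phi_1},\dots,a_{\phi_m})$. The unitary $e^{-itA_\alpha}$ is a product of single-qubit gates, so it preserves the law of a scrambled $v$. Under it, $a_\chi$ has derivative $i\,a_{A_\alpha\chi}$ at $t=0$. Differentiating $\mathbb E[a_{\chi_\alpha}F]$ and summing over $\alpha$ gives
$$\mathbb E[a_\psi F]=\sum_k\mathbb E\big[\tau_k\,\bar\partial_kF-\omega_k\,\partial_kF\big], \tag{D4}$$
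where $\partial_k$ and $\bar\partial_k$ are Wirtinger derivatives.

*Case 1.* Take $m=1$, $\phi_1=\psi$ and $F(a)=\bar a\,h(|a|^2)$. Since $0\le xh'(x)\le2h(x)$, we have $|\bar\partial F|\le3h$ and $|\partial F|\le2h$. The left side of (D4) is $T(\psi)$. So (D2) holds with $V=|\tau_1-1|+|\omega_1|$ and $\nu=1/n$. ∎

### 3. Discrete scrambling

Let $\mathcal G$ be a finite group of unitaries that preserves the law of $v$, and let $Y\succeq0$. Suppose that for every $v$ some $g\in\mathcal G$ satisfies
$$\min\{f_\psi(gv),\,f_Y(gv)\}\ge c\,f_\psi(v), \tag{D5}$$
where $0<c\le1$. Since $H(cx)\ge c^3H(x)$, we obtain
$$c^3H(f_\psi(v))\le\sum_{g\in\mathcal G}h(f_\psi(gv))\,f_Y(gv).$$
Taking expectations gives $T(\psi)\le|\mathcal G|c^{-3}\,\mathbb E[h(f_\psi)f_Y]$.

We average this inequality over several pairs $(\mathcal G,Y)$, with $|\mathcal G|$, $1/c$ and $\operatorname{tr}Y$ bounded by absolute constants. If $\bar Y$ denotes the average of the $Y$, the first part of (D2) follows with $V=|f_{\bar Y}-\operatorname{tr}\bar Y|$. It remains to make $\|\bar Y\|_2$ small.

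*Case 3.* Let $\mathcal G$ be generated by $S_i$, and let $Y=\sigma_i^z|\psi\rangle\langle\psi|\sigma_i^z$. Split $\langle v|\psi\rangle=a_0+a_1$ according to the value of qubit $i$. Along the orbit,
$$f_\psi=|a_0+i^ja_1|^2,\qquad f_Y=|a_0-i^ja_1|^2 .$$
For one $j\in\{0,1\}$ we have $|\operatorname{Re}(\bar a_0i^ja_1)|\le|a_0||a_1|/\sqrt2$. Both values are then at least $(1-1/\sqrt2)(|a_0|^2+|a_1|^2)\ge f_\psi(v)/7$. This proves (D5).

Average over $\zeta$ sites that index independent columns of the $X$ block. The states $\sigma_i^z\psi$ have distinct syndromes, so they are orthonormal and $\|\bar Y\|_2^2=1/\zeta$. By Pauli invariance, all states $P\psi$ have the same values of $\delta(\cdot)$ and $T(\cdot)$. Hence
$$\mathbb EV^2=\|\bar Y\|_2^2+B(\bar Y,\bar Y)\le1/\zeta+\delta(\psi).$$

It remains to control the term $T(\phi)$ in (D1). The estimator $\hat o_\psi$ and the law of $v$ are invariant under the stabilizer group of $\psi$. Twirling the input by this group therefore leaves the law of $\hat o_\psi$ unchanged. The twirled input is a mixture of states $P\psi$, each with $T(P\psi)=T(\psi)$. ∎

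*Case 2.* For two sites $i\ne j$, let $\mathcal G$ be the product of their single-qubit Clifford groups, taken inside $SU(2)$. Set
$$A^\mu=\sigma_i^\mu-\sigma_j^\mu,\qquad Y=\sum_{\mu\in\{x,y,z\}}A^\mu|\psi\rangle\langle\psi|A^\mu .$$
Let $N$ be the partial trace of $|\psi\rangle\langle v|$ over all other sites. Then
$$f_\psi(gv)=|\operatorname{tr}g^\dagger N|^2,\qquad f_Y(gv)=\sum_\mu|\operatorname{tr}g^\dagger A^\mu N|^2 .$$

Suppose that $N\ne0$ and that the product of these two functions vanishes on $\mathcal G$. By the 2-design property, its Haar average over $SU(2)\times SU(2)$ vanishes too. Both factors are non-negative and real analytic on this connected group, so one of them vanishes identically.

The group spans all $4\times4$ matrices, so the first factor does not vanish identically. Hence $A^\mu N=0$ for all $\mu$. This contradicts
$$\sum_\mu(A^\mu)^2=6-2\,\boldsymbol\sigma_i\cdot\boldsymbol\sigma_j\succeq4 .$$
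Compactness of the unit sphere of $4\times4$ matrices now gives (D5), with an absolute constant $c$.

We next choose the pairs. Let
$$Y_0=\frac1n\sum_\alpha P_\alpha|\psi\rangle\langle\psi|P_\alpha,$$
and let $E$ project onto its top $r$ eigenvectors. Since $\operatorname{tr}Y_0=3$, we have $\|(1-E)Y_0(1-E)\|\le3/r$.

The $n$ points $(E\sigma_i^\mu\psi)_\mu$ lie in a ball of radius $\sqrt3$ in $\mathbb R^{6r}$. Partition the ball into at most $(C\sqrt r)^{6r}$ cells of diameter at most $r^{-1/2}$. For $r=\lfloor c\ln n/\ln\ln n\rfloor$, there are at most $n/2$ cells. Pairing points within cells gives at least $n/4$ disjoint pairs.

The average $\bar Y$ over these pairs satisfies
$$\operatorname{tr}\bar Y\le12,\qquad\operatorname{tr}E\bar YE\le1/r,\qquad\bar Y\preceq8Y_0 .$$
Since $\bar Y\preceq2E\bar YE+2(1-E)\bar Y(1-E)$, we get $\|\bar Y\|\le50/r$ and $\|\bar Y\|_2^2\le600/r$. So (A1) proves (D2) with $\nu=\ln\ln n/\ln n$. ∎

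### 4. Inverse-polynomial accuracy with Clifford gates

We prove the last claim of Theorem 3 by an absorption argument of hole-filling type [16]. Let
$$\varphi(x)=\min\{1,(x/K)^\theta\},\qquad T_*=\max_\psi\mathbb E[f_\psi^2\,\varphi(f_\psi)],$$
where $0<\theta<1$. Then $T(\psi)\le KT_*$ and $T(\psi)\le3K$. By (D1), it suffices to show $T_*\le C(K^{-\theta}+\delta+1/n)$.

Take a maximizing $\psi$, and apply Lemma 8 with $m=1$ and $\phi_1=\psi$. Because $1-\Pi$ is a projector, we may replace $A_\alpha$ by $P_\alpha$ in the sums defining $Y_1$ and $\Xi_1$, and in $\psi=\sum_\alpha A_\alpha\chi_\alpha$. Also $\sum_\alpha\|\chi_\alpha\|\le9$.

Fix $\alpha$ with $\chi_\alpha\ne0$. Write $P=P_\alpha$, $\chi=\chi_\alpha/\|\chi_\alpha\|$, $a=a_\psi$ and $x=|a|^2$. The quantity
$$R=f_\psi+f_{P\psi}+f_\chi+f_{P\chi}$$
is invariant under $v\mapsto e^{-itP}v$. Along this flow, $a_\chi a\bar a^2$ has derivative $iJ$, where
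$$J=a_{P\chi}\,\bar a\,x+a_\chi a_{P\psi}\,\bar a^2-2a_\chi\bar a_{P\psi}\,x .$$
As a function of $t$, this derivative contains only the frequencies $\pm2$ and $\pm4$. It therefore averages to zero over the Clifford angles $t=0,\pi/4,\pi/2,3\pi/4$. Thus $\mathbb E[\varphi(R)J]=0$.

We have $|J|\le2xR$ and $0\le\varphi(R)-\varphi(x)\le\theta\,\varphi(R)\ln(R/x)$. Since $x\ln(R/x)\le R$,
$$|\mathbb E[\varphi(x)J]|\le2\theta\,\mathbb E[R^2\varphi(R)]\le C\theta\,T_* .$$
The last step uses that $R$ is at most four times its largest summand. Summing over $\alpha$ with weights $\|\chi_\alpha\|$ gives
$$\big|\mathbb E\big[\varphi(x)\,(x^2+\omega_1\bar a^2-2\tau_1x)\big]\big|\le C\theta\,T_* .$$
Now use $\mathbb E[x\varphi(x)]\le3K^{-\theta}$, Cauchy–Schwarz and (D3). We obtain
$$T_*\le6K^{-\theta}+C\sqrt{(\delta+1/n)\,T_*}+C\theta\,T_* .$$
The constants do not depend on $\theta$. Choosing $\theta$ small absorbs the last term and proves the claim. ∎

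## Appendix E: Proof of Proposition 4

Put $\eta=\sqrt{\delta+1/n}$, so that $K=\eta^{-1/5}$. The bias bound follows from Theorem 3 by summing over eigenvectors.

Let $\mathbf a=(a_{\phi_1},\dots,a_{\phi_m})$ with $m\le3$, and let $\mathbf g$ be an independent circular Gaussian vector with the same covariance. For a $C^2$ function $F$, differentiate $\mathbb EF(\sqrt t\,\mathbf a+\sqrt{1-t}\,\mathbf g)$ in $t$. Apply (D4), with $\psi=\phi_j$, to the terms containing $a_{\phi_j}$. Apply its conjugate to those containing $\bar a_{\phi_j}$, and Gaussian integration by parts to the rest.

The covariance terms cancel. What remains are second derivatives of $F$ multiplied by $\tau_k-\langle\phi_k|\phi_j\rangle$, by $\omega_k$, or by their conjugates. By (D3),
$$|\mathbb EF(\mathbf a)-\mathbb EF(\mathbf g)|\le C\eta\,\sup\|\operatorname{Hess}F\|. \tag{E1}$$

Fix a pure input $\phi$ and consider $\mathbb E[f_\phi\,\hat o_{\psi_j}\hat o_{\psi_k}]$. Replace $f_\phi$ by $f_\phi/(1+f_\phi/K^3)$. Since $|\hat o_\psi|\le K$ and $\mathbb Ef_\phi^2\le3$, this changes the expectation by at most $3/K$.

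The resulting function of three amplitudes has Hessian norm $O(K^4)$. By (E1), passing to Gaussians costs $O(K^4\eta)=O(1/K)$. For Gaussians, removing all three saturations costs another $O(1/K)$. Wick's formula then gives
$$\mathbb E[f_\phi\,\hat o_{\psi_j}\hat o_{\psi_k}]=\mathbf 1_{j=k}\big(1+2|\langle\phi|\psi_j\rangle|^2\big)+O(1/K).$$
Multiply by $o_jo_k$, sum over $j$ and $k$, and average over a pure-state decomposition of $\rho$. The second moment of $\hat o$ is at most $\|O\|_2^2+2\operatorname{tr}(\rho O^2)+C\|O\|_1^2/K$. Finally, $\operatorname{tr}(\rho O^2)\le\|O\|_2^2$. ∎

## Appendix F: The sparse ensemble

We prove the second claim of Corollary 5. After single-qubit scrambling, the ensemble is exchangeable, and $Z_\pm$ is the mean of $\sum_P(\pm1/3)^{|P|}$ over the stabilizer group of the random graph state.

Consider the product of the generators indexed by a set of $j$ vertices. It acts nontrivially on these vertices. It acts nontrivially on each other vertex independently with probability $q_j=(1-\theta_j)/2$, where $\theta_j=(1-2p)^j$. Hence
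$$Z_\pm=\sum_{j=0}^nt_j^\pm,\qquad t_j^\pm=\binom nj\Big(\pm\frac13\Big)^j\Big(1-q_j\pm\frac{q_j}3\Big)^{n-j}.$$
Here $t_0^\pm=1$ and $|t_j^-|\le t_j^+$. Fix a small $\varepsilon>0$, and then a sufficiently small $\varepsilon'>0$. We split the sum into three ranges.

**Case 1: $1\le j\le\varepsilon n/\ln n$.** Here $q_j\ge pj(1-\gamma\varepsilon)$, so
$$t_j^+\le n^je^{-2q_j(n-j)/3}\le\big(n^{1-2\gamma/3+O(\varepsilon)}\big)^j .$$
These terms sum to $n^{1-2\gamma/3+O(\varepsilon)}$.

**Case 2: $\varepsilon n/\ln n<j\le\varepsilon'n$.** Here $q_j\ge(1-e^{-2\gamma\varepsilon})/2$ and $\binom nj\le2^{nH_2(\varepsilon')}$. For small enough $\varepsilon'$, the terms are exponentially small.

**Case 3: $j>\varepsilon'n$.** Write
$$t_j^+=\binom nj\Big(\frac13\Big)^j\Big(\frac23\Big)^{n-j}\Big(1+\frac{\theta_j}2\Big)^{n-j},\qquad|t_j^-|=\binom nj3^{-n}(1+2\theta_j)^{n-j}.$$
Since $\theta_j\le n^{-2\gamma j/n}$, the last factor in each expression is $e^{o(n)}$. The terms $t_j^-$ thus have an exponentially small sum. So do the terms $t_j^+$ with $|j-n/3|>\varepsilon n$. For the remaining $j$, the last factor of $t_j^+$ is at most $1+n^{1-2\gamma/3+O(\varepsilon)}$, and the binomial weights sum to at most $1$.

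Since $\varepsilon$ is arbitrary, both $Z_+-2$ and $Z_--1$ are at most $n^{1-2\gamma/3+o(1)}$. Theorem 2 gives $\delta\le n^{2-2\gamma/3+o(1)}$, and case 1 of Theorem 3 completes the proof. ∎

## References

[1] H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[2] H.-Y. Hu, S. Choi and Y.-Z. You, Phys. Rev. Res. **5**, 023027 (2023).

[3] C. Bertoni, J. Haferkamp, M. Hinsche, M. Ioannou, J. Eisert and H. Pashayan, Phys. Rev. Lett. **133**, 020602 (2024).

[4] T. Schuster, J. Haferkamp and H.-Y. Huang, Science **389**, 92 (2025).

[5] G. Cho, C. Oh and D. Kim, *Quantum state learning beyond approximate unitary designs*, arXiv:2609.39994.

[6] Q. Zhang, J. Chen, Z. You and Y. Zhou, *Ultra-precise quantum projective designs in constant depth*, arXiv:2609.03925.

[7] Z. Yang, D. Chen and H. Zhu, *Optimal shadow estimation with minimal measurement settings*, arXiv:2606.20003.

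[8] Q. Zhang, Z. You, D. Qin, X. Li, J. Eisert and Y. Zhou, *Constant-depth global shadow estimation*, arXiv:2609.10408.

[9] M. Heinrich, J. Haferkamp, I. Roth and J. Helsen, *Anticoncentration is (almost) all you need*, arXiv:2510.23719.

[10] P. Shor and R. Laflamme, Phys. Rev. Lett. **78**, 1600 (1997); E. M. Rains, IEEE Trans. Inf. Theory **45**, 2361 (1999).

[11] M. Van den Nest, J. Dehaene and B. De Moor, Phys. Rev. A **69**, 022316 (2004).

[12] D. Nualart and G. Peccati, Ann. Probab. **33**, 177 (2005); M. Ledoux, Ann. Probab. **40**, 2439 (2012).

[13] E. Meckes, Trans. Amer. Math. Soc. **361**, 5377 (2009).

[14] A. Sen and N. Hunter-Jones, arXiv:2610.02125; S.-H. Hung, arXiv:2610.02135.

[15] M. McKague, T. H. Yang and V. Scarani, J. Phys. A **45**, 455304 (2012).

[16] K.-O. Widman, Manuscripta Math. **5**, 299 (1971).
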